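# Memoryless shrinking approximants: sharp curvature thresholds for global convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The shrinking approximants of Arfat et al. project a fixed anchor onto the newest half-spaces only. These sets need not shrink, and the approximants can cycle. We ask when such a memoryless method, run without inertia, converges nevertheless.

Consider one constraint $f\le0$ in a Hilbert space, where $f$ is convex, takes a negative value and has an $L$-Lipschitz gradient. Let $\kappa$ be $L$ times the Lagrange multiplier of the nearest feasible point. For cuts of nondecreasing depth, we prove strong convergence from every starting point when $\kappa\le1$. If cuts of depth $\alpha$ are accompanied by arbitrary further cuts that keep the solution, the threshold becomes $2\alpha/(4-\alpha)$. Both constants are optimal.

For projection cuts of constant depth on a finite-dimensional closed convex set other than a slab, we obtain an exact criterion. The method converges for all anchors within distance $r$ and all starting points if and only if a ball of radius $r$ rolls freely inside the set.

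**MSC:** 47J25; 52A20; 65K05; 90C25

**Keywords:** Shrinking approximants; Strong convergence; Rolling radius; Split feasibility problem; HL–RF iteration

## 1 Introduction

Let $\Xi$ be a real Hilbert space with closed unit ball $\mathbb B$, and let $\Pi_K$ be the projection onto a nonempty closed convex set $K$. Arfat et al. [1] seek a common fixed point of countably many demimetric operators in the set
$$\Gamma=\bigcap_{j=1}^N V_j^{-1}\big(A_j^{-1}(0)\big).$$
Here the $A_j$ are maximal monotone, and we write $V_j$ for the products of bounded linear operators that occur in [1]. Their approximants, with anchor $u=d_1$, can be written as
$$
\begin{aligned}
a_k&=d_k+\mu_k(d_k-d_{k-1}),\qquad b_k=\rho_ka_k+(1-\rho_k)S_ka_k,\\
c_k&=\tau_kV_jb_k+(1-\tau_k)J_{j,k}V_jb_k,\\
H_{k+1}&=\{w:\|b_k-w\|\le\|a_k-w\|\},\\
W_{k+1}&=\{w:\|c_k-V_jw\|\le\|V_jb_k-V_jw\|\},\\
d_{k+1}&=\Pi_{H_{k+1}\cap W_{k+1}}u.
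\end{aligned}\tag{1.1}
$$
The operator $S_k$ is built from the first $k$ demimetric operators, and $J_{j,k}$ is a resolvent of $A_j$.

Related methods remember their past. The shrinking projection method [12] keeps every cut, Haugazeau's method [6] keeps one half-space that summarizes them, and Topkis [13] discards only inactive cuts. In each case the optimal values of the subproblems are nondecreasing. The proof in [1] uses this monotonicity too, but (1.1) keeps no earlier cut. Example 5.1 shows that the monotonicity and the asserted convergence can both fail. This raises the following question.

*Which property of the constraints can take the place of memory?*

For one smooth constraint, a local answer is known in structural reliability. There, projecting the origin onto the latest linearization is called the Hasofer–Lind–Rackwitz–Fiessler (HL–RF) iteration [5, 9]. Its local stability depends on whether distance times principal curvature is less than one in modulus [3]. Periodic and chaotic orbits have been observed [14], and global convergence is usually secured by a line search [15]. Gradient methods with linearized constraints are studied in [7, 8, 16]. Zhang and Lan [16] already measure smoothness through the Lagrangian at multipliers near the optimal one. Those methods adjust a step size or proximal term to the problem, and (1.1) has neither.

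We prove that the local constant $1$ is also a global threshold for convex constraints, equality included, when curvature is measured by the Lipschitz constant of the gradient (Theorem 3.1). For projection cuts in finite dimension, the exact radius of convergence is the rolling radius, with slabs as the only exception and no smoothness assumed (Theorem 3.3). Additional valid cuts can be harmful: at full depth they lower the global threshold from $1$ to exactly $2/3$ (Theorem 3.5). We know of no earlier sharp global results for this iteration.

Section 2 collects the tools, and Section 3 proves the main results. Section 4 applies them to (1.1), to the HL–RF iteration and to systems of constraints. Section 5 contains the counterexamples and shows that the thresholds are optimal.

## 2 Preliminaries

Let $C\subsetneq\Xi$ be nonempty, closed and convex, and let $u\notin C$. Put $p=\Pi_Cu$ and $D=\|u-p\|$. The ball with diameter $[p,u]$ is
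$$\mathcal T=\{x:\|x-p\|^2\le\langle u-p,x-p\rangle\}.$$
By the variational characterization of projections, $\mathcal T\cap C=\{p\}$, and
$$\Pi_Eu\in\mathcal T\quad\text{for every closed convex set }E\ni p.\tag{2.1}$$

Suppose that $C=\{f\le0\}$, where $f$ is continuous, convex and differentiable outside $C$. The *cut of depth* $\alpha\in(0,1]$ at $x\notin C$ is
$$H_\alpha(x)=\{w:\alpha f(x)+\langle\nabla f(x),w-x\rangle\le0\}\supset C.$$
For $x\in C$ we put $H_\alpha(x)=\Xi$. When $f=\operatorname{dist}(\cdot,C)$ we speak of *projection cuts*.

**Lemma 2.1** ([2, Theorem 18.15]) *If $f:\Xi\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz, $L>0$, then for all $x,w$,*
$$\frac{\|\nabla f(x)-\nabla f(w)\|^2}{2L}\le f(x)-f(w)-\langle\nabla f(w),x-w\rangle\le\frac L2\|x-w\|^2,$$
$$\|\nabla f(x)-\nabla f(w)\|^2\le L\langle\nabla f(x)-\nabla f(w),x-w\rangle.$$

We call $C$ *$r$-rolling* if $C=K+r\mathbb B$ for some closed convex set $K$. This is the classical notion of a ball rolling freely inside $C$; see [11, Section 3.2]. An $r$-rolling set is $r'$-rolling for every $r'\in[0,r]$.

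**Lemma 2.2** *Let $C=K+r\mathbb B$ with $r>0$. There is a convex function $\psi_C$ with $(1/r)$-Lipschitz gradient that is negative in the interior of $C$ and equals $\operatorname{dist}(\cdot,C)$ elsewhere. On $\partial C$ its gradient is the outer unit normal.*

*Proof* Put $\delta=\operatorname{dist}(\cdot,K)$, and let $\psi_C+r/2$ be the Moreau envelope of $\delta$ with parameter $r$. It is convex with $(1/r)$-Lipschitz gradient [2, Chapter 12]. Explicitly, $\psi_C=(\delta^2-r^2)/(2r)$ where $\delta\le r$, and $\psi_C=\delta-r$ where $\delta\ge r$. ∎

Now let $\Xi$ be finite-dimensional, and let $K\subsetneq\Xi$ be nonempty, closed and convex. The function $R(z)=\operatorname{dist}(z,\Xi\setminus K)$ is concave and $1$-Lipschitz on $K$. Put $K_a=\{z\in K:R(z)\ge a\}$.

A *contact normal* at $z\in K$ is a unit vector $n$ that is an outer normal to $K$ at $z+R(z)n$. Every $z\in K$ has one. If $z_i\to z$, every limit of contact normals at the $z_i$ is a contact normal at $z$. The next lemma is a version of a familiar fact about reach [4].

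**Lemma 2.3** *Let $a>0$, $K_a\ne\emptyset$ and $q\in K\setminus(K_a+a\mathbb B)$. Then $z=\Pi_{K_a}q$ satisfies $R(z)=a$ and has at least two contact normals.*

*Proof* Since $z\in\partial K_a$, we have $R(z)=a$. Suppose that $n$ is the only contact normal at $z$, and let $\langle n,w\rangle<0$.

If $R(z+sw)<a$ for a small $s>0$, then every contact normal $n_s$ at $z+sw$ satisfies $\langle n_s,w\rangle>0$, because $z+an_s\in K$. As $n_s\to n$ for $s\to0$, this is impossible for sufficiently small $s$. Hence $z+sw\in K_a$, and so $\langle q-z,w\rangle\le0$.

This holds for all such $w$, so $q=z+\|q-z\|n$. Since $\|q-z\|>a$, we get $q\notin K$, a contradiction. ∎

## 3 Convergence analysis of the approximants

We begin with one cut per step.

> **Algorithm 1** (Memoryless approximants)
>
> **Initialization:** Choose $x_0\in\Xi$ and depths $\alpha_k\in(0,1]$.
>
> **Iterative step:** Compute $x_{k+1}=\Pi_{H_{\alpha_k}(x_k)}u$. Stop if $x_{k+1}\in C$.

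By (2.1), $x_k\in\mathcal T$ for $k\ge1$. The algorithm can therefore stop only at $p$, in which case we continue the sequence by $p$. We use two control conditions:

- **(C1)** $0<\alpha_0\le\alpha_1\le\dots\le1$.
- **(C2)** $f:\Xi\to\mathbb R$ is convex, $\inf f<0$, and $\nabla f$ is $L$-Lipschitz with $L>0$.

Under (C2), $f(p)=0$ and $u-p=y\nabla f(p)$ for a multiplier $y>0$. Define
$$\kappa=yL=\frac{DL}{\|\nabla f(p)\|}.$$
This number can be bounded without knowing $p$. If $f(\hat x)<0$, then $y|f(\hat x)|\le\langle u-p,p-\hat x\rangle\le\|u-\hat x\|^2/4$.

**Theorem 3.1** *Assume (C1), (C2) and $\kappa\le1$. For every $x_0$, Algorithm 1 converges strongly to $p$. Moreover, for $k\ge1$,*
$$\|x_k-p\|^2\le D^2\min\Big\{\frac{48}{\alpha_0^2k},\ \frac{3}{2\alpha_0}\Big(1-\frac{\alpha_0(1-\kappa)}{12}\Big)^{k-1}\Big\}.$$

*Proof* Replacing $f$ by $yf$ changes no cut. We may thus assume that $\nabla f(p)=u-p$ and that $\nabla f$ is $\kappa$-Lipschitz.

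*Step 1. Estimates on $\mathcal T$.*

Fix $k\ge1$ with $x_k\ne p$, and write
$$x=x_k,\quad x'=x_{k+1},\quad \alpha=\alpha_k,\quad e=x-p,\quad e'=x'-p,$$
$$g=\nabla f(x),\quad \Delta=g-(u-p),\quad h=\langle u-p,e\rangle.$$
Lemma 2.1 and $x\in\mathcal T$ give
$$\|\Delta\|^2\le\langle\Delta,e\rangle\le\|e\|^2\le h\le f(x)\le\langle g,e\rangle\le2h.\tag{3.1}$$
In particular, $\|\Delta\|\le\|e\|\le D$ and $\|e\|\le\|g\|\le2D$.

Put $n=g/\|g\|$ and
$$s=\langle e,n\rangle,\qquad\beta=\langle\Delta,n\rangle,\qquad\varphi=\langle x-x',n\rangle.$$
Then $\|e\|^2/(2D)\le s\le\|g\|$. A subscript $\perp$ will denote the component orthogonal to $n$.

We have $x'=u-tg$ for some $t\ge0$, that is, $e'=(1-t)g-\Delta$. Hence
$$e'_\perp=-\Delta_\perp,\qquad s+\beta-\varphi=(1-t)\|g\|.\tag{3.2}$$
Since $x'$ lies in the cut, $\varphi\ge\alpha f(x)/\|g\|\ge\alpha s/2$. If $t>0$, the first of these inequalities is an equality, and so also $\varphi\le\alpha s$.

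*Step 2. Two one-step inequalities.*

Consider the normalized Lagrangian
$$\Lambda(w)=\tfrac12\|w-u\|^2+f(w)-\tfrac12D^2.$$
It satisfies $\frac12\|w-p\|^2\le\Lambda(w)\le\|w-p\|^2$. Its gradient is $(1+\kappa)$-Lipschitz and equals $e+\Delta$ at $x$. By (3.2), $x'-x=-(e+\Delta)_\perp-\varphi n$. Lemma 2.1 therefore gives
$$\Lambda(x')-\Lambda(x)\le-\varphi(s+\beta-\varphi)-\tfrac{1-\kappa}2\|x'-x\|^2.\tag{3.3}$$

The first inequality in (3.1) yields
$$\|\Delta_\perp\|^2+\beta^2\le\tfrac12\big(\|\Delta_\perp\|^2+\|e_\perp\|^2\big)+\beta s.$$
Since $\|e'\|^2=\|\Delta_\perp\|^2+(s-\varphi)^2$, it follows that
$$\|e'\|^2-\|e\|^2\le2\beta(s-\beta)-\varphi(2s-\varphi).\tag{3.4}$$

*Step 3. A decreasing combination.*

Either right-hand side may be positive, so we combine the two inequalities. We claim that
$$Z:=\alpha\beta(s-\beta)-\varphi(s+\beta-\varphi)-\tfrac\alpha2\varphi(2s-\varphi)\le-\tfrac3{16}\alpha s^2.$$

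If $t>0$, then $\alpha s/2\le\varphi\le\alpha s$, and
$$
Z=\big[(\alpha s-\varphi)\beta-\alpha\beta^2\big]-\varphi\big[s+(\alpha s-\varphi)-\tfrac\alpha2\varphi\big]
\le\frac{(\alpha s-\varphi)^2}{4\alpha}-\frac{\varphi s}2\le\frac{\alpha s^2}{16}-\frac{\alpha s^2}4.
$$

If $t=0$, then $x'=u$. Thus $s-\varphi=\langle u-p,n\rangle\ge0$, because $\|\Delta\|\le D$. By (3.2),
$$Z\le\frac{\alpha s^2}4-\varphi\|g\|\le-\frac{\alpha s^2}4.$$
This proves the claim.

Set $\Phi_k=\Lambda(x_k)/\alpha_k+\frac12\|x_k-p\|^2$. Then
$$\|e\|^2\le\Phi_k\le\frac3{2\alpha_0}\|e\|^2.\tag{3.5}$$
From (C1), (3.3), (3.4) and the claim we obtain
$$\Phi_{k+1}\le\Phi_k-\tfrac3{16}s^2-\tfrac{1-\kappa}2\|x'-x\|^2.\tag{3.6}$$

*Step 4. The rates.*

By Step 1 and (3.5), $s\ge\alpha_0\Phi_k/(3D)$. Hence
$$\Phi_{k+1}\le\Phi_k-\frac{\alpha_0^2}{48D^2}\Phi_k^2.$$
Taking reciprocals and using $\Phi_1\le3D^2/(2\alpha_0)$ proves the first bound.

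By (3.1), $\langle\Delta_\perp,e_\perp\rangle\ge\beta^2-\beta s\ge-s^2/4$. Therefore
$$\|x'-x\|^2\ge\|e_\perp+\Delta_\perp\|^2\ge\|e\|^2-\tfrac32s^2.$$
Now (3.6) gives $\Phi_{k+1}\le\Phi_k-(1-\kappa)\|e\|^2/8$, and (3.5) proves the second bound. ∎

The converse rests on the observation that two normal lines meeting symmetrically produce a cycle.

**Lemma 3.2** *Use projection cuts of constant depth $\alpha$. Let $a\ge0$, and let $n\ne m$ be outer unit normals to $C$ at the points $z+an$ and $z+am$ of $C$, respectively. Put $\sigma=1-\langle n,m\rangle$, and suppose that $t>0$ satisfies*
$$t(1-\sigma/\alpha)=a.$$
*Then, for the anchor $u=z+t(n+m)$, Algorithm 1 interchanges $z+tn$ and $z+tm$. Moreover, $0<\operatorname{dist}(u,C)\le2t-a$.*

*Proof* Since $t-a=t\sigma/\alpha>0$, the point $x=z+tn$ lies outside $C$ and projects to $z+an$. Its cut is $\{w:\langle n,w-x\rangle\le-t\sigma\}$. The point $x'=z+tm$ lies on the boundary of this cut, and $u-x'=tn$. Thus $x'$ is the next iterate, and $u\notin C$. By symmetry, $x$ follows $x'$. Finally, $\|u-(z+an)\|\le2t-a$. ∎

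A *slab* is a set $\{x:c_1\le\langle n,x\rangle\le c_2\}$ with $n\ne0$ and real numbers $c_1\le c_2$. Hyperplanes are included.

**Theorem 3.3** *Let $\Xi$ be finite-dimensional, and let $C\subsetneq\Xi$ be a nonempty closed convex set that is not a slab. Fix $r>0$ and $\alpha\in(0,1]$. For Algorithm 1 with projection cuts of depth $\alpha$, the following are equivalent:*

1. *$C$ is $r$-rolling.*
2. *For every anchor with $0<\operatorname{dist}(u,C)\le r$ and every $x_0$, the approximants converge to $\Pi_Cu$.*
3. *No such anchor admits an orbit of period two.*

*The implication (1)⇒(2) holds in every Hilbert space.*

*Proof* If (1) holds, the projection cuts are the cuts of $\psi_C$, for which $\kappa=D/r$. Theorem 3.1 gives (2), and (2) clearly implies (3).

Suppose now that (1) fails. Let $\varrho$ be the supremum of the radii for which $C$ is rolling. Each point of $C$ lies in inscribed balls with radii tending to $\varrho$, and their centers have a convergent subsequence. So the supremum is attained, and $\varrho<r$. Write $C=K+\varrho\mathbb B$. Then $K$ is not a hyperplane, and it is not $\varepsilon$-rolling for any $\varepsilon>0$.

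Two distinct contact normals of $K$ at $z$ are normals to $C$ as in Lemma 3.2, with $a=\varrho+R(z)$. It suffices to find such data, and a corresponding $t$, with $2t-a\le r$. Call $q\in K$ a *corner* if $K$ has two linearly independent outer normals at $q$.

*Step 1. The case in which $K$ has a corner $q$.*

The normal cone at $q$ is convex, so it contains distinct unit vectors with $\sigma$ arbitrarily small. If $\varrho>0$, take $z=q$ and $a=\varrho$. Then $2t-a\to\varrho$ as $\sigma\to0$, and we are done.

Let $\varrho=0$. If two linearly independent unit normals at some corner have $\sigma\ge\alpha$, then two normals there have $\sigma=\alpha$. Lemma 3.2 then applies with $a=0$ and every $t>0$.

This covers the case where $K$ has empty interior. Indeed, $K$ is then a proper subset of a hyperplane. Projecting a point of that hyperplane outside $K$ onto $K$ produces a corner with two orthogonal normals.

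It remains to treat the case where $K$ has interior points and all pairs of unit normals at $q$ have $\sigma<\alpha$. No ball of positive radius inside $K$ contains the corner $q$. By Lemma 2.3, for small $a>0$ the point $z_a=\Pi_{K_a}q$ has two contact normals and $R(z_a)=a$. As $a\to0$, we have $z_a\to q$, and these normals accumulate only at normals at $q$. Hence $\limsup\sigma<\alpha$, and $t=a/(1-\sigma/\alpha)\to0$.

*Step 2. Reduction when $K$ has no corner.*

As noted above, a set $K$ with empty interior has a corner. So $K$ has an interior point $o$. We claim that for each $0<\varepsilon\le R(o)/2$ there is a point $z$ with $0<R(z)\le\varepsilon$ that has two distinct contact normals less than $\varepsilon$ apart. The claim finishes the proof, because $a\to\varrho$, $\sigma\to0$ and $2t-a\to\varrho$ as $\varepsilon\to0$.

Suppose that the claim fails for some $\varepsilon$. Let $M$ be the set of points $z\in K$ with $R(z)\le\varepsilon$ and at least two contact normals. It is nonempty by Lemma 2.3. There are no corners, so $R>0$ on $M$. Distinct contact normals at a point of $M$ are thus at least $\varepsilon$ apart, which implies that $M$ is closed. Also, $\|z-o\|\ge\varepsilon$ on $M$. Consequently
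$$\Psi(z)=R(z)+\frac\varepsilon8\log\|z-o\|$$
attains its minimum over $M$ at some point $z$. Let $n\ne m$ be contact normals at $z$.

*Step 3. A path of contact normals.*

Take $0<s<\min\{R(z),\varepsilon/2\}$. For $w$ on the segment $[z+sn,z+sm]$ we have $|R(w)-R(z)|\le s$. Let
$$w'=o+(1+\lambda)(w-o),\qquad\lambda\ge0,$$
be the last point of $K_{R(z)-s}$ on the ray from $o$ through $w$. For any point of this form in $K_{R(z)-s}$, concavity gives
$$\lambda\big(R(o)-R(w)\big)\le R(w)-R(w')\le2s.\tag{3.7}$$
Since $R(o)-R(w)\ge\varepsilon/2$, the last point exists and $\lambda\le4s/\varepsilon$.

We have $R(w')=R(z)-s$. The map $w\mapsto w'$ is continuous because $o$ is interior to $K_{R(z)-s}$. At the endpoints of the segment, $R(w)=R(z)-s$, so (3.7) gives $w'=w$. These endpoints have contact normals $n$ and $m$, respectively.

Along the whole path,
$$\Psi(w')\le\Psi(z)-s+\frac\varepsilon8\Big(\frac s\varepsilon+\frac{4s}\varepsilon\Big)<\Psi(z).$$
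So the path avoids $M$. Its points therefore have unique contact normals, which vary continuously from $n$ to $m$. One of these normals is at distance exactly $\varepsilon/2$ from $n$.

As $s\to0$, the path shrinks to $z$. Hence $z$ has a contact normal at distance $\varepsilon/2$ from $n$, a contradiction. ∎

Slabs must be excluded. On $\mathcal T$ their cuts are those of a half-space, so the approximants converge for every anchor, however thin the slab is.

For an individual anchor, one inscribed ball suffices if it is twice as large.

**Proposition 3.4** *In any Hilbert space, suppose that $p$ lies in a closed ball of radius $2D$ contained in $C$. Under (C1), Algorithm 1 with projection cuts converges strongly to $p$ from every $x_0$.*

*Proof* Assume that the algorithm does not stop. Put $\nu=(u-p)/D$. The center of the ball must be $c=p-2D\nu$. For $k\ge1$, write $x_k-p=\ell_k\nu+w_k$ with $w_k\perp\nu$. Then $0<\ell_k\le\operatorname{dist}(x_k,C)$.

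Let $q_k=\Pi_Cx_k$, let $n_k$ be the unit vector along $x_k-q_k$, and let $\theta_k$ be its angle with $\nu$. We have
$$\langle n_k,q_k-c\rangle\ge2D\ge\langle\nu,q_k-c\rangle.$$
Hence $\langle n_k-\nu,x_k-c\rangle\ge0$, which gives $2D(1-\cos\theta_k)\le\|w_k\|\sin\theta_k$. Thus
$$\tan(\theta_k/2)\le\omega_k:=\frac{\|w_k\|}{2D}\le1.$$

Since $x_{k+1}=u-tn_k$ with $0\le t\le D$, we obtain
$$\omega_{k+1}\le\tfrac12\sin\theta_k\le\frac{\omega_k}{1+\omega_k^2}.$$
So $w_k\to0$ and $n_k\to\nu$. Finally, the cut inequality and $\|x_{k+1}-x_k\|\le D$ give
$$\ell_{k+1}\le(1-\alpha_0)\ell_k+D\|n_k-\nu\|.$$
Hence $\ell_k\to0$. ∎

Scheme (1.1) imposes two cuts at a time, which leads to the following variant.

> **Algorithm 2** (Memoryless approximants with additional cuts)
>
> **Initialization:** Choose $x_0\in\Xi$ and $\alpha\in(0,1]$.
>
> **Iterative step:** Take any closed convex set $E_k$ with $p\in E_k\subset H_\alpha(x_k)$, and compute $x_{k+1}=\Pi_{E_k}u$. Stop if $x_{k+1}\in C$.

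**Theorem 3.5** *Assume (C2) and $\kappa\le2\alpha/(4-\alpha)$. Put $\delta=\alpha-\kappa(4-\alpha)/2\ge0$. Every sequence generated by Algorithm 2 converges strongly to $p$, and*
$$\|x_k-p\|^2\le D^2\min\Big\{\frac4{\kappa k},\ (1-\delta)^{k-1}\Big\}\qquad(k\ge1).$$

*Proof* Normalize $f$ and define $e,e',\Delta,h$ as in Theorem 3.1. Put $h'=\langle u-p,e'\rangle$. By (2.1), $\|e\|^2\le h\le D^2$ and $\|e'\|^2\le h'$.

Lemma 2.1 gives $f(x_k)\ge h+\|\Delta\|^2/(2\kappa)$. Since $x_{k+1}\in H_\alpha(x_k)$,
$$
\begin{aligned}
h'-h&\le-\alpha h-\frac{\alpha}{2\kappa}\|\Delta\|^2+\langle\Delta,e-e'\rangle\\
&\le-\alpha h+\Big(1-\frac\alpha2\Big)\frac{\|\Delta\|^2}\kappa+\frac\kappa4\|e-e'\|^2.
\end{aligned}
$$
Here $\|\Delta\|^2\le\kappa^2h$. Moreover, $\|e+e'\|\ge(h+h')/D\ge h/D$, so the parallelogram law gives
$$\|e-e'\|^2\le2h+2h'-h^2/D^2.$$
Substituting these bounds, we find
$$\Big(1-\frac\kappa2\Big)(h'-h)\le-\delta h-\frac{\kappa h^2}{4D^2}.$$
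As $0<1-\kappa/2<1$, it follows that $h'\le(1-\delta)h-\kappa h^2/(4D^2)$. Iterating gives the geometric bound, and taking reciprocals gives the other. ∎

## 4 Applications

### 4.1 Split feasibility and split common null point problems

We return to (1.1) with $\rho_k,\tau_k\in(0,1)$ and $\mu_k=0$ for $k\ge2$. If $\mu_1>0$, the choice of $d_0$ makes $a_1$ an arbitrary starting point.

**Theorem 4.1** *With these parameters, $d_k\to p$ strongly in each of the following situations.*

*(i) We have $S_k=Id$, the sequence $(\tau_k)$ is nonincreasing, and one index $j$ is used throughout. The operator $A_j$ is the normal cone of an $r$-rolling set $Q$, $r>0$, whose interior meets the range of $V=V_j$. The anchor lies outside $C=V^{-1}(Q)$, and*
$$D\|V\|^2\le r\|V^*\nu\|,$$
*where $p=\Pi_Cu$ and $\nu$ is the outer unit normal to $Q$ at $Vp$.*

*(ii) We have $S_k=Id+\theta(\Pi_C-Id)$, where $0<\theta<2$, the set $C$ is $r$-rolling with $r>0$, and $u\notin C$. The operators $A_j,V_j$ and the index used at each step are arbitrary, provided that $p=\Pi_Cu\in\Gamma$. Finally, $\rho_k\le\bar\rho<1$ and*
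$$\frac Dr\le\frac{2\alpha}{4-\alpha},\qquad\text{where }\alpha=\frac{\theta(1-\bar\rho)}2.$$

*Proof* Put $x_k=a_{k+1}$.

In case (i), $b_k=a_k$ and $H_{k+1}=\Xi$. Expanding the squares shows that $W_{k+1}$ is the cut at $a_k$ of depth $(1-\tau_k)/2$ for $f=\psi_Q\circ V$. This function satisfies (C2), with $L=\|V\|^2/r$ and $\nabla f(p)=V^*\nu$. Theorem 3.1 applies.

In case (ii), $H_{k+1}$ is the projection cut at $a_k$ of depth $\theta(1-\rho_k)/2\in[\alpha,1)$. Since $J_{j,k}$ is nonexpansive and fixes $V_jp$,
$$\|c_k-V_jp\|^2\le\|V_jb_k-V_jp\|^2-\tau_k(1-\tau_k)\|V_jb_k-J_{j,k}V_jb_k\|^2.$$
Thus $p\in W_{k+1}$, and Theorem 3.5 applies with $f=\psi_C$.

In both cases $p$ is an interior point of both cuts. Hence $d_{k+1}\ne p$, and the stopping rule of Section 3 is never invoked. ∎

### 4.2 The HL–RF iteration

**Corollary 4.2** *Assume (C2), $f(0)>0$ and $L\|p\|\le\|\nabla f(p)\|$, where $p$ is the point of least norm in $\{f\le0\}$. Then*
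$$x_{k+1}=\frac{\langle\nabla f(x_k),x_k\rangle-f(x_k)}{\|\nabla f(x_k)\|^2}\,\nabla f(x_k)$$
*converges strongly to $p$ from $x_0=0$, and more generally from every point of the ball with diameter $[0,p]$.*

*Proof* The iteration projects $u=0$ onto the boundary of $H_1(x_k)$, and it fixes $p$. For $x\in\mathcal T\setminus\{p\}$, in the notation and normalization of Theorem 3.1,
$$f(x)+\langle g,u-x\rangle\ge D^2+\langle\Delta,u-x\rangle\ge D^2-\|e\|\,\|u-x\|\ge D^2/2.$$
The last step uses $\|e\|^2+\|u-x\|^2\le D^2$. Thus $u\notin H_1(x)$, and the iteration coincides with Algorithm 1 for $\alpha_k=1$. ∎

### 4.3 Systems of convex constraints

Let $f_1,\dots,f_N:\Xi\to\mathbb R$ be convex and continuously differentiable, with a common point at which all are negative. Let $p$ be the feasible point nearest to an infeasible anchor $u$. Choose Kuhn–Tucker multipliers $y_i\ge0$ (see [2, 10]), so that
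$$u-p=\sum_i y_i\nabla f_i(p),\qquad y_if_i(p)=0.$$
The linearization method [8] with full steps is
$$x_{k+1}=\Pi_{E_k}u,\qquad E_k=\{w:f_i(x_k)+\langle\nabla f_i(x_k),w-x_k\rangle\le0\text{ for all }i\}.\tag{4.1}$$

**Corollary 4.3** *If $\sum_i y_i\nabla f_i$ is $\frac23$-Lipschitz, then (4.1) converges strongly to $p$ from every starting point.*

*Proof* The function $f=\sum_i y_if_i$ satisfies (C2), $f(p)=0$ and $\nabla f(p)=u-p$. So $p$ is also the projection of $u$ onto $\{f\le0\}$, and we may take $\kappa=2/3$. We have $p\in E_k$ by convexity. Summing the linearized constraints with weights $y_i$ shows that $E_k\subset H_1(x_k)$, and also that (4.1) fixes $p$. Apply Theorem 3.5 with $\alpha=1$. ∎

Taking $f_j=\psi_{Q_j}\circ V_j$ covers strictly feasible generalized split feasibility problems with $r_j$-rolling sets $Q_j$, $r_j>0$. Any number of the constraints may be active, and (4.1) converges whenever $\sum_jy_j\|V_j\|^2/r_j\le2/3$.

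## 5 Examples and sharpness results

**Example 5.1** (Scheme (1.1) can cycle) In $\mathbb R^2$, take $S_k=Id$, $\mu_k=0$ and $\rho_k=\tau_k=1/2$. Let the only nontrivial constraint be $Vx\in\{0\}$, where $V=\operatorname{diag}(1,6)$. The unique solution is $0$, and
$$W_{k+1}=\{w:\langle Vd_k,Vw\rangle\le\tfrac34\|Vd_k\|^2\}.$$
For $d_1=u=(36,1)$ we obtain $d_2=(251/8,-29/8)$. Then
$$\langle Vd_2,Vu\rangle=999<\tfrac34\cdot\tfrac{93277}{64}=\tfrac34\|Vd_2\|^2,$$
so $d_3=d_1$.

This contradicts [1, Theorem 4.1]. It also contradicts [1, Theorem 3.1] once the two sequences called $\tau_k$ there, one summable and one bounded away from zero, are read as distinct.

**Example 5.2** (Persistent inertia) In $\mathbb R$, take $C=(-\infty,0]$, $S_k=V=Id$, $\tau_k=1/2$ and $d_0=d_1=1$. Use the inertial rule of [1],
$$\mu_k=\min\{k^{-2}/|d_k-d_{k-1}|,\ 1/2\},$$
with $\mu_k=1/2$ when $d_k=d_{k-1}$. Then $d_{k+1}=\min\{1,3a_k/4\}$ if $a_k>0$, and $d_{k+1}=1$ otherwise. In particular, all $d_k$ are positive.

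Suppose that $d_k\to0$. Then $d_{k+1}=3a_k/4$ eventually, and $d_k\le d_{k-1}$ for some large $k$. From that index on, $d_{k+1}\le3d_k/4$. Hence eventually $\mu_k=1/2$ and $8d_{k+1}=9d_k-3d_{k-1}$. This recurrence has nonreal characteristic roots and therefore no positive solution, a contradiction. So the restriction on inertia in Theorem 4.1(i) cannot simply be dropped, even for a half-line.

**Example 5.3** (The constant $1$) Let $C$ be the unit disc, and fix $\alpha\in(0,1]$. Apply Lemma 3.2 with $z=0$, $a=1$ and $0<\sigma<\alpha$. The anchor has distance
$$D=\frac{\sqrt{4-2\sigma}}{1-\sigma/\alpha}-1$$
from $C$, and this expression takes every value in $(1,\infty)$. By rotational symmetry, every anchor with $\kappa=D>1$ admits a two-cycle. The thresholds in Theorem 3.1, Theorem 4.1(i) and Corollary 4.2 are therefore optimal.

For $D=\alpha=1$, let $\theta_k$ be the signed angle between $x_k$ and $u$. For small angles, direct computation gives
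$$\tan\theta_{k+1}=-\frac{(2\cos\theta_k-1)\sin\theta_k}{2\sin^2\theta_k+\cos\theta_k}=-\big(1-3\theta_k^2+O(\theta_k^4)\big)\tan\theta_k.$$
If $x_0\notin C$ and $\theta_0\ne0$ is small, then $\theta_k\to0$ and $\cot^2\theta_{k+1}-\cot^2\theta_k\to6$. Thus $\|x_k-p\|^2\sim1/(6k)$. The order $1/k$ in Theorem 3.1 is attained at $\kappa=1$.

In the last two examples, $\phi>0$ is small and $n_\pm=(\pm\sin\phi,\cos\phi)$.

**Example 5.4** (The radius $2D$) Let $c=(0,-1)$ and
$$C=\{w\in\mathbb R^2:w_2\le0,\ \langle n_\pm,w-c\rangle\le1\}.$$
This set contains the unit disc centered at $c$, which passes through $0$.

Fix $s>1/2$, and put $z=(0,-s)$ and $a=1+(s-1)\cos\phi$. The points $z+an_\pm$ lie on the two slanted sides of $C$, since their second coordinate is $(\frac12-s)\phi^2+O(\phi^4)<0$. Lemma 3.2 gives a two-cycle whose anchor lies on the vertical axis and tends to $(0,s)$ as $\phi\to0$. Its projection is $p=0$. Hence the factor $2$ in Proposition 3.4 cannot be reduced.

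**Example 5.5** (The constant $2\alpha/(4-\alpha)$) Fix $\kappa>2\alpha/(4-\alpha)$. Let $C$ be the disc with center $(0,-1/\kappa)$ and radius $1/\kappa$. Take $f=\psi_C$ and $u=(0,1)$, so that $p=0$. Add the constraint set
$$F=\{w:\langle n_\pm,w\rangle\le0\}+\phi^3\mathbb B.$$
It contains $p$ in its interior, so it is inactive at the solution.

Put $t=\cos\phi-\phi^3$ and
$$x_\pm=u-tn_\mp=(\pm\phi,\phi^2)+O(\phi^3).$$
Apply Lemma 3.2 to $F$ with depth $1$, $z=u-t(n_++n_-)$ and $a=t\cos2\phi$. It shows that $x_\mp$ is the projection of $u$ onto the full-depth projection cut of $F$ at $x_\pm$.

For the disc, we compute
$$\alpha f(x_\pm)+\langle\nabla f(x_\pm),x_\mp-x_\pm\rangle=\Big(\alpha\big(1+\tfrac\kappa2\big)-2\kappa\Big)\phi^2+O(\phi^3)<0.$$
Thus $x_\mp$ also lies in $H_\alpha(x_\pm)$. Projecting $u$ onto the intersection of the two cuts therefore interchanges $x_+$ and $x_-$.

The threshold of Theorem 3.5 is consequently optimal for every $\alpha$. Taking $\alpha=1$, $f_1=\psi_C$ and $f_2=\psi_F$, with multipliers $(1,0)$, shows that $2/3$ is optimal in Corollary 4.3.

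**Remark 5.6** For $2\alpha/(4-\alpha)<\kappa\le1$, the cuts of the disc alone give convergence from every starting point. In this range, a single constraint that is inactive at the solution destroys global convergence.

## 6 Conclusions

A curvature bound can replace the memory of a shrinking projection method. Under the hypotheses of Section 3, the sharp global thresholds are $\kappa=1$ for one cut and $\kappa=2\alpha/(4-\alpha)$ when further cuts are allowed. For projection cuts in finite dimension, the radius of convergence equals the rolling radius, except for slabs. Beyond that radius, failure is always witnessed by a two-cycle for some anchor.

Two questions are not settled here. The first is whether the converse in Theorem 3.3 holds in infinite dimension. The second is the sharp condition for the unmodified scheme (1.1) when both of its constraints are active at the solution.
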